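# A Coupling Theorem for Associated Random Fields with Rapidly Decaying Covariances, with Application to Functional Conditional Distribution Estimation on Irregular Designs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Exponential bounds for kernel estimators on random fields are often obtained by replacing block statistics with independent copies, a step that rests on a mixing assumption. This paper proves a coupling theorem that uses instead positive or negative association and rapid covariance decay; a sufficiently high power suffices. Finitely valued Lipschitz statistics of well-separated blocks, monotone or not, coincide with independent copies outside two sparse random sets, each a union of independent balls. The separation does not depend on the number of blocks, which may be infinite. The same conclusion is false for exponentially β-mixing fields. The proof rests on a covariance inequality in which Lipschitz constants are replaced by expected local oscillations. For associated bounded curves and responses with exponentially decaying covariances and a Hölder conditional distribution, we deduce an exponential inequality for the kernel estimator on any finite spatial design. In this model, with a fixed covariate law, almost completely consistent estimation is possible exactly when $\sum_n e^{-c\,\mathfrak h(\mathcal D_n)}<\infty$ for all $c>0$, where $\mathfrak h(\mathcal D_n)$ is the one-dimensional Hausdorff content of the design at unit resolution.

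**Keywords:** spatial data; association; coupling; conditional distribution function; almost complete convergence; Hausdorff content

---

## 1. Introduction

Functional data are often collected across a region, with one curve and one response at each site. Kernel methods estimate the conditional distribution of the response given the curve, and their accuracy is usually expressed through almost complete convergence [1]. Such results require exponential inequalities that survive spatial dependence.

The standard route goes back to Tran [2]; see also Carbon, Francq and Tran [3]. The sites are grouped into separated blocks, and a coupling lemma in the style of Berbee [4] or Bradley [5] replaces the block statistics with independent copies. These lemmas require mixing. They also bound each error separately, without describing the joint law of the errors, so the gaps must grow with the number of blocks.

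Positive association [6] and negative association [7] offer another description of dependence, which is quantified by covariances alone [8]. Quasi-association [9] retains a covariance inequality common to both. Belguerna, Daoudi, Bouaker, Aljohani and Mechab [10] study the functional conditional distribution estimator with this kind of dependence in view. Their block replacement, however, is drawn from a strong mixing hypothesis, and they leave irregular designs open. Their paper thus raises a basic question: does association have a coupling lemma of its own?

Earlier results address parts of this question. Strong approximation of partial sums of associated fields is treated in [11], and exponential inequalities for associated sequences in [12]. For a fixed deviation of a mean of $n$ terms, the inequality of Kallabis and Neumann [13] has an exponent of order $n^{1/3}$. Under geometric mixing, Merlevède, Peligrad and Rio [14] obtain $n/(\log n\log\log n)$, and mixing lattice fields are treated in [15]. The closest comparisons of an entire field with an independent one are those of Liggett, Schonmann and Stacey [16], who assume finite-range dependence or uniform bounds on conditional probabilities, and of Liggett and Steif [17], who use association after conditioning. The concentration results of [18,19] start from couplings of conditional laws or from finitary codings.

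This paper answers the question for both signs of association, with no assumption on conditional laws. Theorem 1 couples all the blocks at once and confines the errors to two unions of independent random balls. Exponential covariance decay gives radii with exponential tails. Proposition 1 shows that neither exponential mixing nor a Lipschitz covariance bound implies this conclusion. The sign of the dependence is used throughout, and no claim is made for general quasi-associated fields. Under exponential covariance decay, Theorems 2 and 3 apply the coupling to bounded functional data and identify the designs that allow almost complete consistency.

Several tools are borrowed. The comparison of functions through monotone majorants is Newman's [8]. Inequalities involving oscillations over balls of all radii are studied by Duerinckx and Gloria [20]. Paying for a local change of law by a small sprinkling is a percolation technique; see [21]. We also use Strassen's theorem [22] and a discrete form of Frostman's lemma [23]. The main new step is Lemma 1, which derives an oscillation inequality from association and covariances alone.

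Section 2 describes the model and the dependence structure. Section 3 gives the hypotheses and results, Section 4 gives examples and counterexamples, and Section 5 concludes. Proofs are collected in Appendix A.

## 2. Model Construction and Its Estimator

### 2.1. Model

Let $\mathcal F=\{a\in L^1[0,1]:0\le a\le1\}$, with the $L^1$ distance $d$ and the almost everywhere order. Consider identically distributed pairs

$$Z_s=(\mathcal A_s,\mathcal B_s)\in\mathcal F\times[0,1],\qquad s\in\mathbb R^N,$$

and write $F^a$ for the conditional distribution function of $\mathcal B_s$ given $\mathcal A_s=a$. The curve $a$ is fixed, and $|\cdot|$ is the maximum norm on $\mathbb R^N$.

A *design* is any nonempty finite set $\mathcal D\subset\mathbb R^N$. Given probability weights $w=(w_s)_{s\in\mathcal D}$ and bandwidths $h_K,h_H\in(0,1]$, define

$$\widehat F_w(a,b)=\frac{\sum_{s}w_sK\big(d(a,\mathcal A_s)/h_K\big)\,H\big((b-\mathcal B_s)/h_H\big)}{\sum_{s}w_sK\big(d(a,\mathcal A_s)/h_K\big)},\tag{1}$$

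with $0/0=0$. Uniform weights on a lattice rectangle give the estimator of [10].

A *dyadic cube* is a set $Q=2^k(z+[0,1)^N)$ with $k\ge0$ and $z\in\mathbb Z^N$. Put

$$\mathfrak n(w)=\min_Q\frac{\operatorname{side}(Q)}{w(Q)},\qquad \sigma_\ell(w)=\sum_{\operatorname{side}(Q)=\ell}w(Q)^2,$$

where $Q$ ranges over dyadic cubes. The *content* of the design is

$$\mathfrak h(\mathcal D)=\min\Big\{\sum_j\operatorname{side}(Q_j):\ Q_j\text{ dyadic},\ \mathcal D\subset\bigcup_jQ_j\Big\}.$$

### 2.2. Spatial Dependence Measures

Let $Z_v$, $v\in V$, take values in partially ordered measurable spaces. An index $v$ may stand for a site or for a whole block. The family is *positively associated* if

$$\operatorname{Cov}\big(f(Z_I),g(Z_J)\big)\ge0$$

for all disjoint finite $I,J\subset V$ and all bounded measurable nondecreasing $f,g$. It is *negatively associated* if the reverse inequality always holds. Since only disjoint sets are tested, the positive notion is weaker than that of [6].

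Write $f\ll\tilde f$ if $\tilde f+f$ and $\tilde f-f$ are both nondecreasing. For bounded functions $f\ll\tilde f$ of $Z_I$ and $g\ll\tilde g$ of $Z_J$, either sign of association gives Newman's inequality

$$|\operatorname{Cov}(f,g)|\le|\operatorname{Cov}(\tilde f,\tilde g)|.\tag{2}$$

Indeed, $\operatorname{Cov}(\tilde f+f,\tilde g\pm g)+\operatorname{Cov}(\tilde f-f,\tilde g\mp g)=2\operatorname{Cov}(\tilde f,\tilde g)\pm2\operatorname{Cov}(f,g)$ has the same sign for both choices.

The statistics to be coupled are variables $Y_v$ with values in finite sets $\mathcal Y_v$. They may be randomized: given $Z$, they are independent with laws $\pi_v(\cdot\mid Z_v)$. A *gauge* for $Y_v$ is a bounded measurable function $\chi_v\ge0$ such that

$$\pi_v(\Gamma\mid\cdot)\ll\chi_v\qquad\text{for every }\Gamma\subset\mathcal Y_v.\tag{3}$$

This is a Lipschitz condition, and it does not require $Y_v$ to be monotone. If $Z_v$ is a block of bits, their sum is a gauge for every statistic of the block. Dependence is measured by

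$$\lambda_{uv}=\big|\operatorname{Cov}\big(\chi_u(Z_u),\chi_v(Z_v)\big)\big|.$$

## 3. Asymptotic Properties

### 3.1. Background Information and Assumptions

Let $(V,\rho)$ be a finite or countable metric space with closed balls $\mathbb B(v,r)$. Fix $R\ge1$ and $\gamma\ge2$. The coupling theorem uses four hypotheses.

**(H1)** The family $(Z_v)_{v\in V}$ is positively or negatively associated.

**(H2)** We have $\rho(u,v)>R$ for $u\ne v$, and $|\mathbb B(v,r)|\le e^r$ for all $v$ and $r\ge R$.

**(H3)** For every $v$, $|\mathcal Y_v|\le e^R$ and $Y_v$ has a gauge $\chi_v\le e^R$.

**(H4)** For $u\ne v$, $\lambda_{uv}\le e^{-(8\gamma+14)\rho(u,v)}$.

The metric is free to choose. Section 4 shows that these hypotheses cover both exponential and polynomial decay.

Independently for each $v$, let $\Xi_v=\mathbb B(v,2^kR)$ with probability

$$q_k=e^{-\gamma2^kR},\qquad k\ge2,$$

and let $\Xi_v=\varnothing$ with the remaining probability. A *cloud* is a random set distributed as $\Xi=\bigcup_v\Xi_v$. Clouds are sparse, since (H2) gives

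$$\mathbb P(v\in\Xi)\le\sum_{k\ge2}e^{-(\gamma-1)2^kR}\le2e^{-4(\gamma-1)R}.\tag{4}$$

For the model of Section 2.1 we use three hypotheses.

**(H5)** The field $(Z_s)$ is positively or negatively associated. With $\chi(a',b')=\int_0^1a'+b'$, there are $C_0\ge1$ and $c_0>0$ such that
$$|\operatorname{Cov}(\chi(Z_s),\chi(Z_t))|\le C_0e^{-c_0|s-t|}.$$

**(H6)** The kernel $K:[0,\infty)\to[0,1]$ is Lipschitz and vanishes on $[1,\infty)$. The function $H$ is a Lipschitz distribution function with $H(-1)=0$ and $H(1)=1$. For every $h>0$,
$$\phi(h):=\mathbb EK\big(d(a,\mathcal A_s)/h\big)>0.$$

**(H7)** For some $C_1,m_1,m_2>0$ and all $a',b,b'$,
$$|F^{a'}(b')-F^a(b)|\le C_1\big(d(a,a')^{m_1}+|b-b'|^{m_2}\big).$$

In Theorem 2 and Lemma 4, $C$ and $c$ denote positive constants depending only on $N,K,H,C_0,c_0$.

### 3.2. Main Results

**Theorem 1.** *Under (H1)–(H4), one can construct on one probability space a copy of $Y$, a family $Y^*$ of independent variables with $Y_v^*$ distributed as $Y_v$, and two clouds $\Xi,\Xi'$, such that $\Xi$ is independent of $Y$, $\Xi'$ is independent of $Y^*$, and almost surely*

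$$Y_v=Y_v^*\qquad\text{for every }v\notin\Xi\cup\Xi'.\tag{5}$$

The two clouds may depend on each other. None of the parameters involves the size of $V$.

**Theorem 2.** *Assume (H5)–(H7). Let $0<\varepsilon\le1$ and $\phi=\phi(h_K)$, and let $\ell\ge1$ be a power of two with $\ell\ge C\log\big(2/(\varepsilon\phi h_Kh_H)\big)$. For every design and all probability weights $w$,*

$$\begin{aligned}&\mathbb P\Big(\sup_b|\widehat F_w(a,b)-F^a(b)|>\varepsilon+C_1(h_K^{m_1}+h_H^{m_2})\Big)\\&\qquad\le\frac C\varepsilon\Big[e^{-c\varepsilon^2\phi/\sigma_\ell(w)}+e^{-c\varepsilon\phi\,\mathfrak n(w)/\ell}\Big]\le\frac{2C}\varepsilon\,e^{-c\varepsilon^2\phi\,\mathfrak n(w)/\ell}.\end{aligned}\tag{6}$$

*Moreover, $\max_w\mathfrak n(w)=\mathfrak h(\mathcal D)$.*

No joint small-ball condition is imposed, and the constraint on $\ell$ does not involve the design. At fixed accuracy the error probability is therefore exponentially small in $\mathfrak h(\mathcal D)$. The next theorem shows that content is the right measure of sample size for this model.

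**Theorem 3.** *Fix kernels and a covariate law satisfying (H6). Let $\mathcal P$ be the class of fields with this covariate law that satisfy (H5) and (H7) for some constants. For any sequence of designs $\mathcal D_n$, the following are equivalent.*

1. *There are estimators $\widetilde F_n$, based on $(Z_s)_{s\in\mathcal D_n}$, such that for every field in $\mathcal P$ and every $\varepsilon>0$,*
$$\sum_n\mathbb P\Big(\sup_b|\widetilde F_n(b)-F^a(b)|>\varepsilon\Big)<\infty.$$
2. *For every $c>0$, $\sum_ne^{-c\,\mathfrak h(\mathcal D_n)}<\infty$.*

*When they hold, one may take the estimator (1) with suitable weights and bandwidths.*

The proofs rest on four lemmas. For a real function $f$ on $\prod_v\mathcal Y_v$, let $\operatorname{osc}_Bf(y)$ be the maximum minus the minimum of $f$ over the configurations that agree with $y$ outside $B$.

**Lemma 1.** *Let $V$ be finite, assume (H1), and suppose the gauges are bounded by $M$. Let $\{v\}=B_{-1}=B_0\subset B_1\subset\cdots$, with $B_k=V$ for large $k$, and put*

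$$\varepsilon_k=\prod_{l=1}^k\big(1+2M|B_l|\big)\sum_{u\in B_{k-1}}\ \sum_{x\in B_{k+1}\setminus B_k}\lambda_{ux}.$$

*For every $\Gamma\subset\mathcal Y_v$ and every function $f$ that does not depend on $y_v$,*

$$\big|\operatorname{Cov}\big(\mathbf 1_{\{Y_v\in\Gamma\}},f(Y)\big)\big|\le\sum_{k\ge0}\varepsilon_k\,\mathbb E\operatorname{osc}_{B_{k+2}}f(Y).\tag{7}$$

The usual covariance inequality involves the worst-case sensitivity of $f$. Inequality (7) involves its expected sensitivity, so it remains useful for very rare events.

**Lemma 2.** *Let $V$ be finite and assume (H1)–(H4). Let $Y^{(v)}$ be $Y$ with $Y_v$ replaced by a copy independent of $Y$. For every function $f$,*

$$|\mathbb Ef(Y)-\mathbb Ef(Y^{(v)})|\le\sum_{k\ge2}q_k\,\mathbb E\operatorname{osc}_{\mathbb B(v,2^kR)}f(Y).\tag{8}$$

**Lemma 3.** *Assume (H2) and $\gamma\ge3$. If a finite measure $\theta$ on $V$ satisfies $\theta(\mathbb B(v,r))\le r$ for all $v$ and $r\ge R$, then*

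$$\mathbb Ee^{\theta(\Xi)}\le\exp\big(2e^{-4R}\theta(V)\big).$$

**Lemma 4.** *Assume (H5). Let $g:\mathcal F\times[0,1]\to[0,1]$ be measurable, with $g\ll L\chi$ for some $L\ge1$ and $\mathbb Eg(Z_s)\le\phi$. If $0<t\le1$ and $\ell\ge1$ is a power of two with $\ell\ge C\log(2L/t)$, then*

$$\mathbb P\Big(\Big|\sum_sw_s\big(g(Z_s)-\mathbb Eg(Z_s)\big)\Big|>t\Big)\le Ce^{-ct^2/(\phi\sigma_\ell(w))}+Ce^{-ct\,\mathfrak n(w)/\ell}.$$

When the covariances decay quickly relative to the volume of balls, all conditional probabilities are controlled.

**Corollary 1.** *Assume (H1)–(H4), that $\mathbb P(Y_v=y)\ge2\beta>0$ for all $v$ and $y\in\mathcal Y_v$, and that*

$$\delta:=\sup_v\sum_{k\ge2}q_k\beta^{-|\mathbb B(v,2^kR)|}\le\beta.$$

*Then, for every finite $U\not\ni v$ and every configuration $y$,*

$$|\mathbb P(Y_v=y_v\mid Y_U=y_U)-\mathbb P(Y_v=y_v)|\le\delta.$$

*In particular, a binary $Y$ lies stochastically between the product measures with densities $\mathbb EY_v-\delta$ and $\mathbb EY_v+\delta$.*

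## 4. An Illustrative Study

### 4.1. Lattice Fields

Consider a positively or negatively associated binary field on $\mathbb Z^N$.

Suppose first that its covariances decay exponentially. Take the blocks $\ell(2v+[0,1)^N)$, $v\in\mathbb Z^N$, use block sums as gauges, and set $\rho(u,v)=2R|u-v|$. For large $\ell$, (H1)–(H4) hold with $R=c'\ell$ for some $c'>0$, for arbitrary block statistics with at most $e^R$ values. This covers the plus state of the Ising model at every noncritical temperature, by the FKG inequality and [24].

For a nondegenerate stationary sequence of this kind, apply Corollary 1 to the terms whose indices are multiples of a large $\ell$. This subsequence lies between two i.i.d. sequences whose densities differ by an amount exponentially small in $\ell$.

Suppose instead that the covariances are $O(|i-j|^{-\nu})$ with $\nu\ge30N$. Observe the sites $\ell v$, take $\gamma=2$, and put $\rho(u,v)=R+N\log(1+2|u-v|)$ for $u\ne v$. For large $\ell$, the hypotheses hold with $R=(\nu/30)\log\ell-O(1)$.

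### 4.2. Variables without a Given Geometry

Let countably many bits be positively or negatively associated, and suppose that for every $u$,

$$\sum_{v\ne u}|\operatorname{Cov}(Y_u,Y_v)|^{1/30}<e^{-R}.$$

Increase the numbers $\lambda_{uv}$ slightly so that they are positive and the bound still holds. Let $\rho$ be the path metric with edge lengths $\frac1{30}\log(1/\lambda_{uv})$. Summing over paths gives $\sum_{v\ne u}e^{-\rho(u,v)}\le1/(e-1)$. Hence $|\mathbb B(u,r)|\le1+e^r/(e-1)\le e^r$ for $r\ge1$.

Theorem 1 now applies with $\gamma=2$, and each cloud has density at most $2e^{-4R}$. This is a dimension-free stability version of the classical fact that uncorrelated associated variables are independent [8].

### 4.3. Sampling Designs

For the rectangle $\prod_k\{1,\dots,n_k\}$ with uniform weights,

$$\max_kn_k\le\mathfrak n(w)\le\mathfrak h(\mathcal D)\le2\max_kn_k.$$

Uniform weights are thus optimal for $\mathfrak n(w)$ within a factor of two, whatever the shape. A design of $n$ sites at mutual distances at least $n$ has content $n$. Designs confined to a bounded region have bounded content, however many sites they contain. The criterion of Theorem 3 holds if $\mathfrak h(\mathcal D_n)/\log n\to\infty$ and fails if $\mathfrak h(\mathcal D_n)=O(\log n)$.

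### 4.4. Limits of the Coupling

**Proposition 1.**

*(a) Neither cloud can be deleted from the statement of Theorem 1.*

*(b) Let $\gamma\ge3$ and $\kappa>1$. There are $R\ge1$, a finite metric space satisfying (H2), and a binary field $Y$ on it for which the conclusion of Theorem 1 fails, although for all disjoint $I,J$ and all $f,g$,*

$$d_{TV}\big(\mathcal L(Y_I,Y_J),\mathcal L(Y_I)\otimes\mathcal L(Y_J)\big)\le e^{-\kappa\rho(I,J)},$$

$$|\operatorname{Cov}(f(Y_I),g(Y_J))|\le\operatorname{Lip}(f)\operatorname{Lip}(g)\,e^{-(\kappa-1)\rho(I,J)}.$$

*Here Lipschitz constants refer to the Hamming distance.*

## 5. Conclusions and Perspectives

Under rapid covariance decay, positive and negative association justify the replacement of separated block statistics by independent ones. They also describe the joint structure of the errors, in a way that exponential mixing does not. For bounded associated functional data with exponentially decaying covariances, this identifies one-dimensional content as the sample size that governs almost complete consistency.

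**Future Research Directions**

Three questions remain open here. The constants in (H4) have not been optimized, and the smallest admissible polynomial exponent is unknown. We do not know whether a positively associated binary field satisfying (H1)–(H4) is stochastically dominated by the union of a product field and one independent sparse cloud. Finally, (H3) limits the number of values of each statistic, so Theorem 1 does not in general couple complete block configurations across thin gaps.

## Appendix A

**Proof of Lemma 1.** For a function $g$ of $y$, write $\bar g(z)=\sum_yg(y)\prod_x\pi_x(y_x\mid z_x)$. A *step at $x$* is a pair $z,z'$ that agree outside $x$ and satisfy $z_x\le z'_x$. Its size is $\Delta=\chi_x(z'_x)-\chi_x(z_x)$. By (3), the total variation distance between $\pi_x(\cdot\mid z_x)$ and $\pi_x(\cdot\mid z'_x)$ is at most $\Delta$. Hence

$$|\bar g(z')-\bar g(z)|\le\Delta\;\overline{\operatorname{osc}_{\{x\}}g}\,(z).\tag{A1}$$

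Set

$$G_k=\overline{\operatorname{osc}_{B_k}f},\qquad T_k=\sum_{u\in B_k}\chi_u,\qquad S_k=T_{k+1}-T_k,\qquad M_k=M|B_{k+1}|.$$

The function $G_k$ depends only on coordinates outside $B_k$.

Say that $x$ has *level $l$* if $x\in B_{l+1}\setminus B_l$. For such an $x$, the function $\operatorname{osc}_{B_{l+2}}f$ does not depend on $y_x$. It dominates $\operatorname{osc}_{\{x\}}f$, and it dominates the nonnegative function $\operatorname{osc}_{B_j}f$ for $j\le l+2$. By (A1), every step at a site of level $l$ satisfies

$$|\bar f(z')-\bar f(z)|\le\Delta G_{l+2}(z),\qquad|G_j(z')-G_j(z)|\le\Delta G_{l+2}(z)\quad(j\le l+2).\tag{A2}$$

*A monotone majorant.* Put $\Psi_k=0$ when $B_k=V$, and define the other terms downwards by

$$\Psi_k=S_kG_{k+2}+(1+M_k)\Psi_{k+1}.$$

Then $\Psi_k$ is bounded and depends only on coordinates outside $B_k$. We claim that every step at a site of level $l\ge k$ satisfies

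$$\Psi_k(z')-\Psi_k(z)\ge\Delta G_{l+2}(z).\tag{A3}$$

If $l=k$, only $S_k$ changes, and equality holds. If $l>k$, then $S_k\in[0,M_k]$ does not change. By (A2), the first term of $\Psi_k$ decreases by at most $M_k\Delta G_{l+2}(z)$. By downward induction, the second term increases by at least $(1+M_k)\Delta G_{l+2}(z)$. This proves (A3).

It follows from (A2) and (A3) that each $\Psi_k$ is nondecreasing and that

$$\bar f\ll\Psi_0,\qquad G_k\ll\Psi_k.\tag{A4}$$

*A recursion for covariances.* Evaluate all functions at $Z$, and let $c_k=|\operatorname{Cov}(T_{k-1},\Psi_k)|$. By conditional independence, the covariance in (7) equals $\operatorname{Cov}(\pi_v(\Gamma\mid Z_v),\bar f)$. By (2), (3) and (A4), its absolute value is at most $c_0$.

With $U_k=(T_{k-1}-\mathbb ET_{k-1})S_k$, we have

$$\operatorname{Cov}(T_{k-1},\Psi_k)=\operatorname{Cov}(T_{k-1},S_k)\,\mathbb EG_{k+2}+\operatorname{Cov}(U_k,G_{k+2})+(1+M_k)\operatorname{Cov}(T_{k-1},\Psi_{k+1}).$$

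The two factors of $U_k$ involve disjoint sets of coordinates, and each is bounded in absolute value by $M_k$. Thus $U_k\ll M_kT_{k+1}$. Also $T_{k-1}\ll T_k$. Applying (2) to the last two covariances gives

$$c_k\le\Lambda_k\mathbb EG_{k+2}+M_kc_{k+2}+(1+M_k)c_{k+1},$$

where $\Lambda_k$ is the double sum in the definition of $\varepsilon_k$.

Define $d_k=0$ when $B_k=V$, and $d_k=\Lambda_k\mathbb EG_{k+2}+(1+2M_k)d_{k+1}$ otherwise. Since $d_{k+2}\le d_{k+1}$, downward induction gives $c_k\le d_k$. Finally, $d_0$ is the right side of (7). $\square$

**Proof of Lemma 2.** Apply Lemma 1 with $M=e^R$ and $B_k=\mathbb B(v,2^kR)$ for $k\ge0$. Write $r=2^kR$. If $u\in B_{k-1}$ and $x\notin B_k$, then $\rho(u,x)\ge r/2$. Hence

$$\Lambda_k\le e^{r/2}\,e^{2r}\,e^{-(4\gamma+7)r}.$$

Moreover $1+2M|B_l|\le e^{3R+2^lR}$ and $k\le2^{k-1}$, so the product in $\varepsilon_k$ is at most $e^{3kR+2r}\le e^{7r/2}$. Since $|\mathcal Y_v|\le e^r$,

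$$|\mathcal Y_v|\,\varepsilon_k\le e^{-4\gamma r}=q_{k+2}.\tag{A5}$$

Let $f_\eta$ be $f$ with coordinate $v$ fixed at $\eta$. Then

$$\mathbb Ef(Y)-\mathbb Ef(Y^{(v)})=\sum_{\eta\in\mathcal Y_v}\operatorname{Cov}\big(\mathbf 1_{\{Y_v=\eta\}},f_\eta(Y)\big).$$

Since $\operatorname{osc}_Bf_\eta\le\operatorname{osc}_Bf$ whenever $v\in B$, (7) and (A5) give (8). $\square$

**Proof of Theorem 1.** Suppose first that $V=\{1,\dots,n\}$. Add to each $\mathcal Y_v$ a least element $\bot$ and a greatest element $\top$, and declare distinct elements of $\mathcal Y_v$ incomparable. For $I,J\subset V$, let $[y;I,J]$ be the configuration equal to $\top$ on $J$, to $\bot$ on $I\setminus J$, and to $y$ elsewhere.

Take $Y$, $Y^*$ and $\Xi_1,\dots,\Xi_n$ independent, and set

$$W_j=\Big[(Y_1^*,\dots,Y_j^*,Y_{j+1},\dots,Y_n);\ \bigcup_{i>j}\Xi_i,\ \bigcup_{i\le j}\Xi_i\Big].$$

Passing from $W_{j-1}$ to $W_j$ replaces one variable and moves one ball from the set marked $\bot$ to the set marked $\top$. We show that $\mathbb E\Phi(W_{j-1})\le\mathbb E\Phi(W_j)$ for every nondecreasing $\Phi$.

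Condition on $Y_i^*$ for $i<j$ and on $\Xi_i$ for $i\ne j$. This does not change the law of $Y$. Put $I=\bigcup_{i>j}\Xi_i$, $J=\bigcup_{i<j}\Xi_i$ and $\tilde y=(Y_1^*,\dots,Y_{j-1}^*,y_j,\dots,y_n)$. With $B_k=\mathbb B(j,2^kR)$, define

$$f(y)=\Phi([\tilde y;I,J]),\qquad f_k^-(y)=\Phi([\tilde y;I\cup B_k,J]),\qquad f_k^+(y)=\Phi([\tilde y;I,J\cup B_k]).$$

We have $f_k^-\le f\le f_k^+$, and $f_k^\pm$ do not depend on the coordinates in $B_k$. Therefore $\operatorname{osc}_{B_k}f\le f_k^+-f_k^-$. Averaging over $\Xi_j$, the conditional expectation of $\Phi(W_j)-\Phi(W_{j-1})$ equals

$$\Big(1-\sum_{k\ge2}q_k\Big)\big(\mathbb Ef(Y^{(j)})-\mathbb Ef(Y)\big)+\sum_{k\ge2}q_k\,\mathbb E(f_k^+-f_k^-)(Y).$$

This is nonnegative by Lemma 2.

Thus $\mathbb E\Phi(W_0)\le\mathbb E\Phi(W_n)$ for all nondecreasing $\Phi$. On a finite partially ordered set, Strassen's theorem [22] says that this is equivalent to the existence of a coupling with $W_0\le W_n$.

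The variable $W_0$ has the law of $[Y;\Xi,\varnothing]$ and $W_n$ has the law of $[Y^*;\varnothing,\Xi']$, where each cloud is independent of its field. Given the coupled pair, sample $(Y,\Xi)$ from its conditional law given $W_0$, and $(Y^*,\Xi')$ from its conditional law given $W_n$. At a site outside both clouds, $W_0\le W_n$ reads $Y_v\le Y_v^*$. By incomparability, $Y_v=Y_v^*$.

For countable $V$, take finite sets $V_n\uparrow V$. They inherit the hypotheses, and a cloud on $V_n$ can be realized inside a cloud on $V$. We obtain couplings of the full pairs $(Y,\Xi)$ and $(Y^*,\Xi')$ for which (5) holds on $V_n$. These are measures on a compact metrizable product space, and the condition at each site is closed. Any weak limit point has the required properties. $\square$

**Proof of Lemma 3.** By independence and the inequality $e^t-1\le te^t$,

$$\log\mathbb Ee^{\theta(\Xi)}\le\sum_v\mathbb E\big(e^{\theta(\Xi_v)}-1\big)\le\sum_{k\ge2}q_k\,e^{2^kR}\sum_v\theta\big(\mathbb B(v,2^kR)\big).$$

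By (H2), $\sum_v\theta(\mathbb B(v,r))=\sum_u\theta(\{u\})|\mathbb B(u,r)|\le e^r\theta(V)$. Since $\gamma\ge3$, the right side is at most $\theta(V)\sum_{k\ge2}e^{-2^kR}\le2e^{-4R}\theta(V)$. $\square$

**Proof of Lemma 4.** Following [2], divide the dyadic cubes of side $\ell$ into the $2^N$ classes

$$Q_v=\ell\big(2v+\iota+[0,1)^N\big),\qquad v\in\mathbb Z^N,$$

indexed by $\iota\in\{0,1\}^N$. Put $\tau=2^{-N-2}t$. It suffices to bound the probability that one class contributes more than $4\tau$ in absolute value.

Fix a class, let $V=\{v:w(Q_v)>0\}$, and write $w_v=w(Q_v)$. The blocks $(Z_s)_{s\in\mathcal D\cap Q_v}$ satisfy (H1). With $p=\lceil1/\tau\rceil$, define

$$g_v=\sum_{s\in\mathcal D\cap Q_v}\frac{w_s}{w_v}g(Z_s),\qquad\chi_v=pL\sum_{s\in\mathcal D\cap Q_v}\frac{w_s}{w_v}\chi(Z_s).$$

Round each $g_v$ independently to one of its two neighbouring multiples of $1/p$, preserving its conditional mean, and call the result $Y_v$. The probability of any set of rounded values is a $p$-Lipschitz function of $g_v$. Hence $\chi_v$ is a gauge.

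Take $\gamma=3$, $R=N+\log(2pL)$ and $\rho(u,v)=2R|u-v|$. Then (H3) holds. So does (H2), because $|\mathbb B(v,r)|\le(1+r/R)^N\le e^r$. Furthermore,

$$\lambda_{uv}\le C_0e^{2R}e^{-c_0\ell|u-v|}.$$

Thus (H4) holds once $c_0\ell\ge78R+\log C_0$, which follows from the assumption on $\ell$.

Rounding changes the weighted sum by at most $\tau$. In the coupling of Theorem 1,

$$\Big|\sum_vw_v(Y_v-\mathbb EY_v)\Big|\le\Big|\sum_vw_v(Y_v^*-\mathbb EY_v^*)\Big|+w(\Xi)+w(\Xi').$$

We have $\operatorname{Var}Y_v^*\le\mathbb EY_v^*\le\phi$ and $w_v\le\ell/\mathfrak n(w)$. By Bernstein's inequality for independent variables, the first term exceeds $\tau$ with probability at most

$$2\exp\Big(-\frac{\tau^2}{2\phi\sigma_\ell(w)+\tau\ell/\mathfrak n(w)}\Big).\tag{A6}$$

For $r\ge R$, the cubes indexed by $\mathbb B(v,r)$ lie in a cube of side $3\ell r/R$. That cube is covered by $2^N$ dyadic cubes of side at most $6\ell r/R$. Lemma 3 therefore applies to $\theta=\alpha w$ with $\alpha=R\,\mathfrak n(w)/(6\cdot2^N\ell)$. Since $2e^{-4R}\le\tau/2$, Markov's inequality gives

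$$\mathbb P(w(\Xi)>\tau)=\mathbb P(w(\Xi')>\tau)\le e^{-\alpha\tau/2}.$$

Together with (A6), this proves the lemma. $\square$

**Proof of Theorem 2.** Let

$$g_b(a',b')=K\big(d(a,a')/h_K\big)H\big((b-b')/h_H\big),\qquad F_h(b)=\mathbb Eg_b(Z_s)/\phi,$$

and let $g_\infty$ be the first factor of $g_b$. All these functions satisfy $g_b\ll L\chi$ with $L=C/(h_Kh_H)$.

The function $F_h$ is a continuous distribution function. Since

$$\mathbb E\big[H((b-\mathcal B_s)/h_H)\mid\mathcal A_s\big]=\int F^{\mathcal A_s}(b-h_Hu)\,dH(u),$$

(H6) and (H7) give $\sup_b|F_h(b)-F^a(b)|\le C_1(h_K^{m_1}+h_H^{m_2})$.

Put $p=\lceil2/\varepsilon\rceil$, choose $b_j$ with $F_h(b_j)=j/p$ for $1\le j<p$, and let $b_p=\infty$. Apply Lemma 4 to the $p$ functions $g_{b_j}$ with $t=\varepsilon\phi/8$. If all the deviations are at most $t$, the denominator of (1) is at least $\phi/2$, and

$$|\widehat F_w(a,b_j)-F_h(b_j)|\le4t/\phi=\varepsilon/2.$$

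Monotonicity in $b$ then gives $\sup_b|\widehat F_w(a,b)-F_h(b)|\le\varepsilon$. A union bound proves the first inequality in (6). The second follows from $\sigma_\ell(w)\le\ell/\mathfrak n(w)$.

It remains to maximize $\mathfrak n(w)$. Summing $w(Q)\le\operatorname{side}(Q)/\mathfrak n(w)$ over an optimal cover gives $\mathfrak n(w)\le\mathfrak h(\mathcal D)$.

Conversely, take a maximal set $T\subset\mathcal D$ with $|T\cap Q|\le\operatorname{side}(Q)$ for all dyadic $Q$. Call $Q$ full if equality holds. Each point of $T$ lies in a full unit cube, and by maximality each other point of $\mathcal D$ lies in some full cube. The maximal full cubes are disjoint and cover $\mathcal D$, so $\mathfrak h(\mathcal D)\le|T|$. Uniform weights on $T$ have $\mathfrak n(w)\ge|T|$. $\square$

**Proof of Theorem 3.** Write $\mathfrak h_n=\mathfrak h(\mathcal D_n)$.

*Sufficiency.* By a diagonal choice, there are positive $\delta_n\to0$ with $\sum_ne^{-\delta_n\mathfrak h_n}<\infty$. Put $\omega(h)=\phi(h)/\log\big(2/(\phi(h)h^2)\big)$, and let $h_n\to0$ so slowly that $\omega(h_n)/\delta_n\to\infty$. Use $h_K=h_H=h_n$ and weights with $\mathfrak n(w)=\mathfrak h_n$.

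Fix a field in $\mathcal P$ and $\varepsilon\in(0,1]$. With the smallest admissible $\ell$, the bound (6) is at most $C'e^{-c'\omega(h_n)\mathfrak h_n}$, where $C',c'>0$ do not depend on $n$. This is summable, and the bias tends to zero.

*Necessity.* Fix $c>0$. Let $\Pi$ be the union of the cubes $x+[-r,r]^N$, where $(x,r)$ ranges over a Poisson process on $\mathbb R^N\times(0,\infty)$ with intensity proportional to $e^{-cr}dx\,dr$. The mean number of these cubes containing a given cube of side $\ell\ge0$ is proportional to $\int_{\ell/2}^\infty(2r-\ell)^Ne^{-cr}dr$. It therefore has the form $\mu e^{-c\ell/2}$. Normalize the intensity so that $1-e^{-\mu}=e^{-c/2}$.

By concavity, a cube $Q$ of side $\ell\ge1$ satisfies

$$\mathbb P(Q\subset\Pi)\ge1-\exp(-\mu e^{-c\ell/2})\ge(1-e^{-\mu})e^{-c\ell/2}\ge e^{-c\ell}.$$

Bounded increasing functions of a Poisson process are nonnegatively correlated (the Harris–FKG inequality; see [25]). Applying this to an optimal cover gives

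$$\mathbb P(\mathcal D_n\subset\Pi)\ge e^{-c\,\mathfrak h_n}.\tag{A7}$$

Take i.i.d. curves $\mathcal A_s$ with the prescribed law and i.i.d. uniform variables $U_s$ on $[0,1]$, independent of each other and of $\Pi$. Define two fields by

$$\mathbb P_0:\ \mathcal B_s=\frac{U_s+1}2,\qquad\mathbb P_1:\ \mathcal B_s=\frac{U_s+\mathbf 1_\Pi(s)}2.$$

Both satisfy (H7), and the first is independent. Under $\mathbb P_1$, nondecreasing functions of disjoint sets of sites are independent given $\Pi$, and their conditional means increase with $\Pi$. So this field is positively associated.

Let $\mu_{st}\le\mu$ be the mean number of cubes containing both $s$ and $t$. Then

$$0\le\operatorname{Cov}(\mathbf 1_\Pi(s),\mathbf 1_\Pi(t))=e^{-2\mu}(e^{\mu_{st}}-1)\le\mu_{st}.$$

Such cubes have $r\ge|s-t|/2$, so $\mu_{st}$ decays exponentially. Hence both fields belong to $\mathcal P$.

The value $F^a(1/2)$ is $0$ under $\mathbb P_0$ and $e^{-\mu}$ under $\mathbb P_1$. Let $E_n=\{\widetilde F_n(1/2)<e^{-\mu}/2\}$. Statement 1 gives $\mathbb P_0(E_n)\to1$ and $\sum_n\mathbb P_1(E_n)<\infty$. Given $\mathcal D_n\subset\Pi$, the sample under $\mathbb P_1$ has its $\mathbb P_0$ law. By (A7),

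$$\mathbb P_1(E_n)\ge e^{-c\,\mathfrak h_n}\,\mathbb P_0(E_n),$$

and statement 2 follows. $\square$

**Proof of Corollary 1.** Use induction on $|U|$; the empty case is trivial. By the induction hypothesis, every one-site conditional probability given fewer than $|U|$ other sites is at least $\beta$. Thus $\mathbb P(Y_U=y_U)>0$, and for every finite set $B$,

$$\mathbb P(Y_{U\setminus B}=y_{U\setminus B})\le\beta^{-|B|}\,\mathbb P(Y_U=y_U).$$

Apply Lemma 2 on $U\cup\{v\}$ to the indicator of the configuration $y$. Its oscillation over a ball $B\ni v$ is at most $\mathbf 1\{Y_{U\setminus B}=y_{U\setminus B}\}$. Hence

$$\big|\mathbb P(Y_v=y_v,Y_U=y_U)-\mathbb P(Y_v=y_v)\,\mathbb P(Y_U=y_U)\big|\le\delta\,\mathbb P(Y_U=y_U).$$

In the binary case, sample the sites successively using independent uniform variables. The same uniforms generate the two product fields and give the required ordering. $\square$

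**Proof of Proposition 1.** (a) Let $\xi_1,\dots,\xi_n$ be independent fair bits, and put $Y_i=\xi_i\mathbf 1\{\sum_j\xi_j\ge n/4\}$. These are nondecreasing functions of independent variables, so they are positively associated [6]. By Hoeffding's inequality, their covariances are at most $3e^{-n/8}$.

Let $R=\log n$ and $\rho(i,j)=2R$ for $i\ne j$. For large $n$, (H1)–(H4) hold with $Z=Y$, and a cloud is empty with probability at least $1/2$.

If $\Xi'$ alone sufficed, every configuration would have probability at least $2^{-n-1}$ under $Y$. But configurations with exactly one nonzero entry have probability zero. If $\Xi$ alone sufficed, we would have

$$2^{-n}=\mathbb P(Y^*\equiv0)\ge\tfrac12\mathbb P(Y\equiv0)\ge(n+1)2^{-n-1},$$

which is false.

(b) Let $V=\{1,\dots,n\}$, $R=n$ and $\rho(i,j)=2R|i-j|$, so that (H2) holds. Call $T\subset V$ *scattered* if every $U\subset T$ with $|U|\ge2$ has two successive elements differing by at least $|U|$. Let $s(S)$ be the largest size of a scattered subset of $S$.

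We first show that $s(V)=o(n)$. Let $T$ be scattered of size $t$. For $1\le j\le\log_2t$, it contains at least $t2^{-j-1}$ disjoint runs of $2^j$ successive elements, and each run contains a gap of length at least $2^j$. For a gap of length $g$, the numbers $2^j\le g$ sum to at most $2g$. Summing over gaps gives $t\lfloor\log_2t\rfloor\le4n$, as required.

Put $x=1/(4n)$, $q=e^{-4\kappa R}$ and $m(S)=x^{|S|}q^{s(S)}$. Define

$$\mathbb P(Y=\mathbf 1_S)=\sum_{S'\supset S}(-1)^{|S'\setminus S|}m(S').$$

Since $s$ is nondecreasing, this is at least $m(S)\big(2-(1+x)^n\big)\ge0$. By Möbius inversion it is a probability law, with $\mathbb P(Y\equiv1\text{ on }S)=m(S)$.

Let $I,J$ be at ordinary distance $D\ge1$, and take $S\subset I$ and $S'\subset J$. If $s(S)+s(S')\le D$, the union of scattered subsets of $S$ and $S'$ is scattered. Since subsets of scattered sets are scattered, $m(S\cup S')=m(S)m(S')$ in this case. Otherwise both $s(S\cup S')$ and $s(S)+s(S')$ are at least $D/2$. In either case,

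$$|m(S\cup S')-m(S)m(S')|\le x^{|S|+|S'|}q^{D/2}.$$

By inclusion–exclusion, the total variation distance in the statement is at most

$$\tfrac12(1+2x)^nq^{D/2}\le e^{-\kappa\rho(I,J)}.$$

The covariance bound follows, because the oscillation of $f$ is at most $n\operatorname{Lip}(f)$ and $n^2\le e^{\rho(I,J)}$.

We have $\mathbb P(Y\equiv1)=x^nq^{s(V)}=e^{-o(n^2)}$. Suppose the coupling existed. On the event $\{Y\equiv1\}$, either $Y^*$ has at least $n/3$ ones or one cloud has at least $n/3$ sites. The first possibility has probability at most $2^nq^{n/3}$. For the second, apply Lemma 3 with mass $R/2$ at each site. We obtain

$$\mathbb P(Y\equiv1)\le2^ne^{-4\kappa n^2/3}+2\exp\big(-n^2/6+n^2e^{-4n}\big),$$

a contradiction for large $n$. $\square$
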